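# A short proof of the existence criterion for the MLE in the β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rinaldo, Petrović and Fienberg showed that, in the β-model with arbitrary numbers of observations per pair of nodes, the maximum likelihood estimator (MLE) exists exactly when the normalized degree sequence is interior to the polytope of degree sequences. We give a self-contained proof in two short paragraphs. One direction rescales the likelihood equations, and the other applies the inequality $\log(1+e^t)\ge\max\{t,0\}$. No exponential family theory, supporting hyperplanes or faces of polytopes are needed. We also recover their finite sample bounds, without Hoeffding's inequality or the description of the facets of the polytope.

*AMS subject classification:* 62F99. *Keywords:* β-model, degree sequence, existence of the MLE, random graph.

## 1. Introduction

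The β-model gives each node of a network one parameter and takes the log-odds of an edge to be the sum of the parameters of its endpoints. It is the undirected counterpart of the $p_1$ model of Holland and Leinhardt (1981), and its asymptotic theory was developed by Chatterjee, Diaconis and Sly (2011). For some data sets the likelihood has no maximizer, so it is important to know which data sets these are.

Rinaldo, Petrović and Fienberg (2013), henceforth RPF, settled this question for a sampling scheme in which each pair of nodes has its own number of observations. Their main result, Theorem 3.1, says that the MLE exists if and only if a normalized degree sequence lies in the interior of the polytope of degree sequences $P_n$. Their proof first applies the existence theorem for exponential families [Barndorff-Nielsen (1978), Theorem 9.13] to a second polytope, which depends on the numbers of observations. It then compares the normal fans of the two polytopes, using results of Fukuda (2004) on Minkowski sums.

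The shortest earlier proof known to us is that of Vojnović and Wang (2026, Section 2). It keeps Barndorff-Nielsen's theorem and the second polytope, but compares the faces of the two polytopes directly through linear functionals. The exponential family theorem can in turn be replaced by the separation criterion of Silvapulle (1981) and Albert and Anderson (1984), of which Vojnović and Wang give a direct proof. See also Bogdan, Bosy and Skalski (2019) and Sablica, Hornik and Rusch (2026) for direct proofs of related criteria. Each of these routes first characterizes existence in other terms and then translates the answer into a statement about $P_n$.

This article makes two contributions.

- We prove the criterion of RPF, at full strength, with no intermediate characterization. Apart from the definitions, the proof uses three facts: the gradient vanishes at a minimum, a surjective linear map is open, and a continuous function that tends to infinity has a minimum.
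- We give a short, self-contained derivation of the finite sample bounds of RPF (their Theorem 5.1 and Corollary 5.2). It also shows that a margin of order $\log n$ suffices where they require $\sqrt{n\log n}$.

Section 2 fixes the notation, and Section 3 states the criterion and compares our proof with earlier ones. Sections 4 and 5 treat the finite sample bounds, and Section 6 notes an extension. All proofs are in Section 7. The proof of the criterion depends only on Section 2.

## 2. The β-model with repeated observations

Let $E$ be the set of unordered pairs $ij$ of distinct nodes in $\{1,\dots,n\}$. The data are independent counts $x_{ij}\sim\operatorname{Bin}(N_{ij},p_{ij})$, where the $N_{ij}$ are given positive integers and
$$
p_{ij}=\frac{e^{\beta_i+\beta_j}}{1+e^{\beta_i+\beta_j}},\qquad \beta\in\mathbb R^n .
$$
Write $\tilde p_{ij}=x_{ij}/N_{ij}\in[0,1]$. Up to an additive constant, the negative log-likelihood is
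$$
L(\beta)=\sum_{ij\in E}N_{ij}\,f(\tilde p_{ij},\beta_i+\beta_j),\qquad f(u,t)=\log(1+e^t)-ut .
$$
The MLE *exists* if $L$ attains its infimum on $\mathbb R^n$. Since $\log(1+e^t)\ge\max\{t,0\}$, we have
$$
f(u,t)\ \ge\ \max\{t,0\}-ut\ \ge\ 0\qquad\text{for }u\in[0,1],\ t\in\mathbb R. \tag{1}
$$

Let $a_{ij}\in\mathbb R^n$ have ones in positions $i$ and $j$ and zeros elsewhere, and let $A$ be the matrix with columns $a_{ij}$. The *normalized degree sequence* is $\tilde d=A\tilde p$. The *polytope of degree sequences* $P_n$ is the convex hull of the vectors $Az$ with $z\in\{0,1\}^E$. A cube is the convex hull of its vertices, so
$$
P_n=\{Au: u\in[0,1]^E\}. \tag{2}
$$

## 3. Existence of the MLE

**Theorem 3.1** (RPF). *Let $n\ge3$. For all positive integers $N_{ij}$ and all counts $x_{ij}\in\{0,\dots,N_{ij}\}$, the MLE exists if and only if $\tilde d\in\operatorname{int}(P_n)$.*

When $n=2$ the polytope is a segment, and the statement holds with the relative interior; see Section 6.

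The main obstacle is that, for unequal $N_{ij}$, the fitted probabilities $\hat p$ need not satisfy $A\hat p=\tilde d$. The likelihood equations involve the $N_{ij}$, whereas $P_n$ does not. Our proof moves from $\tilde p_{ij}$ only part of the way toward $\hat p_{ij}$, by a fraction proportional to $N_{ij}$. This lands inside the open cube and leaves $\tilde d$ unchanged. In the other direction, the $N_{ij}$ can simply be dropped, because every term of $L$ is nonnegative.

### Comparison with previous proofs

The theorem is not new, and the ingredients of our proof have precedents. Certifying existence by a strictly positive table with the observed margins goes back to Haberman (1973), and the open cube appears in Lemma 3.2 of RPF. Obtaining a maximizer from linear growth of $L$ is standard; Vojnović and Wang (2026, Appendices A and C) derive such growth from the absence of a separating vector and from a point of the open cube. Chatterjee, Diaconis and Sly (2011, proof of Theorem 1.4) use the fact that the log-likelihood stays nonpositive when the degree sequence is replaced by any point of $P_n$. We apply that fact at a point displaced from $\tilde d$ in the direction of $\beta$.

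What we add is the rescaling (7) below. Together with this displacement, it connects the likelihood directly to $P_n$. The argument of Vojnović and Wang needs a general existence theorem in both directions, the description of boundary points by supporting hyperplanes, and a comparison of the maximizers of linear functionals. None of these is used or reproved here.

## 4. Boundary points of $P_n$

Let $\mathcal Q$ be the set of ordered pairs $(S,T)$ of disjoint sets of nodes, not both empty. For $y\in\mathbb R^n$, put
$$
g(S,T,y)=|S|(n-1-|T|)-\sum_{i\in S}y_i+\sum_{i\in T}y_i .
$$
When $y=Au$, the pairs joining $S$ to $T$ cancel, which leaves
$$
g(S,T,Au)=\sum_{i\in S}\ \sum_{j\notin T\cup\{i\}}(1-u_{ij})+\sum_{i\in T}\ \sum_{j\notin S\cup\{i\}}u_{ij}. \tag{3}
$$

**Lemma 4.1.** *Let $n\ge3$. The MLE fails to exist if and only if $g(S,T,\tilde d)=0$ for some $(S,T)\in\mathcal Q$.*

In view of Theorem 3.1, this is the classical description of $P_n$ by linear inequalities [Koren (1973), Peled and Srinivasan (1989), Mahadev and Peled (1995)]. We include a proof so that the next section does not rest on it.

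## 5. Existence of the MLE: Probability bounds

Let $N=\min_{ij}N_{ij}$, and let $\bar d=Ap$ be the expectation of $\tilde d$.

**Theorem 5.1.** *For $n\ge3$,*
$$
\mathbb P(\text{the MLE does not exist})\le\sum_{(S,T)\in\mathcal Q}\exp\Bigl\{-\frac N2\,g(S,T,\bar d)\Bigr\}. \tag{4}
$$
*In particular, this probability is at most $(1+2e^{-N\rho/2})^n-1$ whenever*
$$
g(S,T,\bar d)\ge\rho\,|S\cup T|\qquad\text{for all }(S,T)\in\mathcal Q. \tag{5}
$$

Following RPF, let $\mathcal P$ consist of the pairs in $\mathcal Q$ for which $S$ and $T$ are both nonempty and $|S\cup T|\notin\{n-2,n-1\}$.

**Corollary 5.2.** *Let $n\ge4$, $c>1/2$, $C\ge0$ and $\rho\ge\sqrt{cn\log n/N}$. Suppose that*

(i) *$\min\{\bar d_i,\,n-1-\bar d_i\}\ge2\rho+C$ for every $i$;*

(ii) *$g(S,T,\bar d)\ge\rho\,|S\cup T|$ for every $(S,T)\in\mathcal P$ with $\min\{|S|,|T|\}>\rho+C$.*

*Then the MLE exists with probability at least $1-2n^{1-2c}$.*

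### Relation to previous bounds

With $\rho=\sqrt{cn\log n/N}$, Corollary 5.2 implies Theorem 5.1 of RPF. With $\rho=\sqrt{cn\log n}$, it implies their Corollary 5.2. In both cases our hypotheses follow from theirs.

Much smaller margins are enough. By Theorem 5.1, the MLE exists with probability tending to one if (5) holds with $\rho=(2+\varepsilon)\log n/N$ for a fixed $\varepsilon>0$.

Bounding the probabilities of the forbidden patterns directly, in place of the deviations of the degrees, is the method of Vojnović and Wang (2026, Section 3.3). They use it to reach the logarithmic order when all edge probabilities lie in $[\epsilon,1-\epsilon]$. Theorem 5.1 is a variant of their argument in which the exponent depends on the probabilities only through $\bar d$. This is what allows the bounds of RPF to be deduced from it.

## 6. Discussion and extensions

The proof of Theorem 3.1 uses nothing about $A$ except that it is surjective. For an arbitrary matrix $A$ with column space $V$, the likelihood depends only on the projection of $\beta$ onto $V$, and the same proof applies with $V$ in place of $\mathbb R^n$. Thus, in any binomial logistic regression, the MLE exists if and only if $A\tilde p$ is interior, relative to $V$, to the image of the unit cube. This covers the case $n=2$, the Rasch and Bradley–Terry models, and the hypergraph designs for which Vojnović and Wang (2026) state the criterion.

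## 7. Proofs

**Proof of Theorem 3.1.** Suppose that $L$ has a minimizer, with fitted probabilities $\hat p\in(0,1)^E$. The gradient of $L$ vanishes there, so
$$
\sum_{ij\in E}N_{ij}(\hat p_{ij}-\tilde p_{ij})\,a_{ij}=0. \tag{6}
$$
Let $M=\max_{ij}N_{ij}$ and set
$$
w_{ij}=\tilde p_{ij}+\frac{N_{ij}}{M}\,(\hat p_{ij}-\tilde p_{ij}). \tag{7}
$$
Then $Aw=\tilde d$ by (6), and $w\in(0,1)^E$ because $0<N_{ij}/M\le1$. The map $A$ is surjective, since $a_{ij}+a_{ik}-a_{jk}$ is twice the $i$th unit vector. Hence the image of $(0,1)^E$ is open. It contains $\tilde d$, and by (2) it lies in $P_n$.

Conversely, suppose that $P_n$ contains the closed Euclidean ball of radius $r>0$ about $\tilde d$. Given $\beta\ne0$, use (2) to choose $u\in[0,1]^E$ with $Au=\tilde d+r\beta/\|\beta\|$. Write $t_{ij}=\beta_i+\beta_j$. Since $N_{ij}\ge1$ and $f\ge0$ by (1),
$$
L(\beta)\ \ge\ \sum_{ij\in E}\bigl[f(\tilde p_{ij},t_{ij})-f(u_{ij},t_{ij})\bigr]
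=\sum_{ij\in E}(u_{ij}-\tilde p_{ij})\,t_{ij}
=\langle Au-\tilde d,\beta\rangle=r\|\beta\| .
$$
So the continuous function $L$ tends to infinity with $\|\beta\|$, and it attains its infimum. ∎

**Proof of Lemma 4.1.** By (2) and (3), the nonconstant affine function $g(S,T,\cdot)$ is nonnegative on $P_n$. It therefore cannot vanish at an interior point, and Theorem 3.1 gives the "if" part.

Now suppose that the MLE does not exist. By (1),
$$
L(\beta)\ \ge\ h(\beta):=\sum_{ij\in E}\bigl[\max\{\beta_i+\beta_j,0\}-\tilde p_{ij}(\beta_i+\beta_j)\bigr],
$$
and each term of $h$ is nonnegative. The function $h$ is continuous and positively homogeneous. If it were positive on the compact set $\{\beta:\max_i|\beta_i|=1\}$, then $L$ would tend to infinity and have a minimizer. Hence all terms of $h$ vanish at some $\beta$ in this set. This means that $\tilde p_{ij}=1$ when $\beta_i+\beta_j>0$, and $\tilde p_{ij}=0$ when $\beta_i+\beta_j<0$.

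Take $S=\{i:\beta_i=1\}$ and $T=\{i:\beta_i=-1\}$, so that $(S,T)\in\mathcal Q$. If $i\in S$ and $j\notin T$, then $\beta_i+\beta_j>0$. If $i\in T$ and $j\notin S$, then $\beta_i+\beta_j<0$. So every term of (3) vanishes at $u=\tilde p$. ∎

**Proof of Theorem 5.1.** Fix $(S,T)\in\mathcal Q$. Let $E_+$ be the set of pairs that meet $S$ and avoid $T$, and let $E_-$ be the set of pairs that meet $T$ and avoid $S$. By (3), $g(S,T,\tilde d)=0$ exactly when $x_{ij}=N_{ij}$ on $E_+$ and $x_{ij}=0$ on $E_-$. This event has probability
$$
\prod_{E_+}p_{ij}^{N_{ij}}\prod_{E_-}(1-p_{ij})^{N_{ij}}
\ \le\ \exp\Bigl\{-N\Bigl[\sum_{E_+}(1-p_{ij})+\sum_{E_-}p_{ij}\Bigr]\Bigr\}.
$$
No pair occurs more than twice in (3), so the quantity in square brackets is at least $g(S,T,\bar d)/2$. Lemma 4.1 and the union bound give (4). The last assertion follows because $\mathcal Q$ has $\binom nk2^k$ members with $|S\cup T|=k$, for $k=1,\dots,n$. ∎

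**Proof of Corollary 5.2.** We first verify (5). Write $s=|S|$ and $t=|T|$. If $\min\{s,t\}\le\rho+C$, then $st\le(s+t)(\rho+C)$, and (i) gives
$$
g(S,T,\bar d)=\sum_{i\in S}(n-1-\bar d_i)+\sum_{i\in T}\bar d_i-st\ \ge\ \rho\,(s+t).
$$
Together with (ii), this covers all of $\mathcal P$ and all pairs with $S$ or $T$ empty.

In the remaining case, $S$ and $T$ are nonempty and miss one or two nodes. Split the missed nodes into sets $R_1$ and $R_2$, with $|R_1|=1$ and $|R_2|=m\in\{0,1\}$. Then
$$
2\,g(S,T,\bar d)=g(S\cup R_1,\,T\cup R_2,\,\bar d)+g(S\cup R_2,\,T\cup R_1,\,\bar d).
$$
Indeed, the terms $\bar d_i$ of the missed nodes cancel, and the constants agree because $2s(s+m)=(s+1)s+(s+m)(s+m-1)$. Both pairs on the right belong to $\mathcal P$, so $g(S,T,\bar d)\ge\rho n$. This proves (5).

Next, put $z=2n^{1-2c}$. We may assume that $z<1$, since otherwise there is nothing to prove. Condition (i) forces $\rho\le n/4$, so
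$$
N\rho\ \ge\ \frac{cn\log n}{\rho}\ \ge\ 4c\log n,\qquad\text{and hence}\qquad 2ne^{-N\rho/2}\le z .
$$
By (5), the terms of (4) with $|S\cup T|=k\ge2$ sum to at most $z^k/k!$. By (i), the $2n$ terms with $|S\cup T|=1$ sum to at most $2ne^{-N\rho}\le z^2/(2n)$. The right side of (4) is therefore at most
$$
\frac{z^2}{2n}+\sum_{k\ge2}\frac{z^k}{k!}\ \le\ \Bigl(\frac18+e-2\Bigr)z^2\ <\ z .\qquad∎
$$
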